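# A short proof of the regret bound for SOLO FTRL transfer prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the transfer pricing model of Rokhlin and Ougolnitsky (2021), in which a manager coordinates production and sales divisions by the SOLO FTRL algorithm. Their main theorem gives stochastic bounds of order $T^{-1/4}$ for the average regret and the average excess supply, when the revenue and cost functions are i.i.d. We obtain deterministic bounds of order $T^{-1/2}$ for an arbitrary sequence of such functions. The proof consists of squaring the price recursion, one induction and one telescoping sum. It uses no probability, no duality theorem and no known regret bound. The regret estimate is one-sided, as in the original proof, and this cannot be avoided: in the i.i.d. case the average regret has a limit, which is negative unless a single price vector clears the market almost surely.

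## 1 Introduction

A manager who does not know the revenues and costs of the divisions of a firm can still announce internal (transfer) prices and observe the resulting supply and demand. Rokhlin and Ougolnitsky [10] proposed to update these prices by the SOLO FTRL algorithm of Orabona and Pál [7], which has no parameters to tune.

Let $R_T$ be the regret over $T$ rounds with respect to the best balanced plan of each round, and let $D_T$ be the accumulated excess supply. The main result [10, Theorem 4] states that for i.i.d. revenue and cost functions

$$R_T/T\to0\quad\text{a.s.},\qquad R_T/T=O_{\mathsf P}(T^{-1/4}),\tag{1}$$

$$D_T/T\to0\quad\text{a.s.},\qquad D_T/T=O_{\mathsf P}(T^{-1/4}).\tag{2}$$

Its proof combines the regret bound of [7], a lemma on the boundedness of prices, strong duality, smoothness of the dual functions, a minimizer of their expectation, a martingale law of large numbers, the Azuma–Hoeffding inequality and the central limit theorem.

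We show by a direct computation that $R_T$ and $\|D_T\|$ are at most a constant times $\sqrt T$ along every trajectory. Two observations suffice. First, $D_T$ is the next price vector times a scalar of size $O(\sqrt T)$. Second, the net payment of the manager to the divisions bounds the regret of the round, and it is positive whenever the price vector is large.

The relations (1) need a comment. The argument of [10] estimates $R_T$ only from above, which is the usual meaning of no-regret learning. Read as two-sided statements, the relations (1) are false in general. We therefore also find the limit of $R_T/T$, and prove the two-sided statements in every case where they are true.

The ideas behind our argument are known for other price updates. For the dual subgradient method with a constant step, Nedić and Ozdaglar [4] bound the multipliers by means of a Slater point, and the constraint residual by the last multiplier. Neely [5] applies a pathwise quadratic Lyapunov argument to arbitrary input sequences, with a fixed tradeoff parameter. These are the methods closest to ours. The potential that we telescope is the standard one for dual averaging [6], [7], and our treatment of the i.i.d. case follows the dual function argument of online allocation [2].

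Among later works, [3] bounds the multipliers for a step size tuned to the horizon, and [8] analyses AdaGrad steps for a static dual problem. According to its abstract, [9] estimates regret and constraint residuals for several resource pricing algorithms, with both i.i.d. and online data. The contribution of the present note is a short, self-contained form of these arguments for the self-normalized prices of [10], together with the correction of (1).

Section 2 introduces the model and two inequalities for a single round (Lemma 1). Section 3 contains the proof of the main result (Theorem 1). Section 4, which is not needed for that proof, deals with the two-sided reading of (1) (Theorem 2 and Example 1).

## 2 Static problem

There are $d$ commodities, $m$ sales divisions with revenues $f_i:X_i\to\mathbb R_+$, and $n$ production divisions with costs $g_j:Y_j\to\mathbb R_+$. For a plan $z=(x,y)\in Z=\prod_i X_i\times\prod_j Y_j$, the profit and the excess supply are

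$$F(z)=\sum_{i=1}^m f_i(x_i)-\sum_{j=1}^n g_j(y_j),\qquad \Delta z=\sum_{j=1}^n y_j-\sum_{i=1}^m x_i .$$

Let $z^*$ maximize $F$ over the balanced plans, that is, over $\{z\in Z:\Delta z=0\}$. All norms are Euclidean. We keep the hypotheses of [10].

**Assumption 1.** Each $X_i$ and $Y_j$ is a convex compact set that contains $[0,\varepsilon]^d$ and lies in $[0,c]^d$, where $\varepsilon,c>0$.

**Assumption 2.** Each $f_i$ is strongly concave and each $g_j$ is strongly convex. These functions vanish at the origin and are non-decreasing in every variable.

**Assumption 3.** Each $f_i$ has Lipschitz constant $K_i'$, and each $g_j$ has Lipschitz constant $K_j''$.

Put

$$M=(m+n)c\sqrt d,\qquad C=c\sqrt d\,\Big(\sum_i K_i'+\sum_j K_j''\Big),\qquad b=1+C/\varepsilon .$$

Then $\|\Delta z\|\le M$ and $|F(z)-F(z')|\le C$ for all $z,z'\in Z$.

Given a price vector $\lambda\in\mathbb R^d$, the sales divisions maximize $f_i(x_i)-\langle\lambda,x_i\rangle$ and the production divisions maximize $\langle\lambda,y_j\rangle-g_j(y_j)$. Their reactions form the plan

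$$\widetilde z(\lambda)=\arg\max_{z\in Z}\big(F(z)+\langle\lambda,\Delta z\rangle\big),$$

which is unique by Assumption 2. The net payment of the manager to the divisions is $p(\lambda)=\langle\lambda,\Delta\widetilde z(\lambda)\rangle$.

**Lemma 1.** *For every $\lambda\in\mathbb R^d$,*

$$F(z^*)-F(\widetilde z(\lambda))\le p(\lambda),\qquad \varepsilon\|\lambda\|-C\le p(\lambda).$$

*Proof.* By the definition of $\widetilde z(\lambda)$,

$$F(z)-F(\widetilde z(\lambda))+\langle\lambda,\Delta z\rangle\le p(\lambda),\qquad z\in Z.$$

For the first inequality take $z=z^*$. For the second, choose $u$ with $\|u\|=\varepsilon$ and $\langle\lambda,u\rangle=\varepsilon\|\lambda\|$. Let $y_1=u^+$ and $x_1=u^-$ be its positive and negative parts, and let all other components of $z$ be zero. Then $z\in Z$ by Assumption 1, and $\Delta z=u$. $\square$

## 3 Dynamic problem

Now let the revenues and costs depend on the round $t=1,2,\dots$, and suppose that Assumptions 1–3 hold with the same sets and constants in all rounds. We write $F_t$, $z_t^*$, $\widetilde z_t$ for the corresponding objects. For the price vector $\lambda_t$ of round $t$ put

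$$r_t=\Delta\widetilde z_t(\lambda_t),\qquad D_t=\sum_{k=1}^t r_k,\qquad s_t=\Big(\sum_{k=1}^t\|r_k\|^2\Big)^{1/2},\qquad s_0=0 .$$

The SOLO FTRL prices are

$$\lambda_1=0,\qquad\lambda_{t+1}=-D_t/s_t,\tag{3}$$

where, as in [7], $\lambda_{t+1}=0$ if $s_t=0$. The regret is

$$R_T=\sum_{t=1}^T\big(F_t(z_t^*)-F_t(\widetilde z_t(\lambda_t))\big).$$

**Theorem 1.** *For any sequence of revenue and cost functions as above, the prices (3) satisfy $\|\lambda_t\|\le b$ for all $t$, and for all $T\ge1$*

$$\frac{R_T}{T}\le\frac{(b+1)M}{\sqrt T},\qquad \frac{\|D_T\|}{T}\le\frac{bM}{\sqrt T}.$$

*Proof.* Put $p_t=\langle\lambda_t,r_t\rangle$. By (3) we have $s_t\lambda_{t+1}=s_{t-1}\lambda_t-r_t$. Squaring gives

$$s_t^2\|\lambda_{t+1}\|^2=s_{t-1}^2\|\lambda_t\|^2-2s_{t-1}p_t+\|r_t\|^2.\tag{4}$$

(i) We prove $\|\lambda_t\|\le b$ by induction, starting from $\lambda_1=0$. Let $\|\lambda_t\|\le b$. We may assume that $s_t>0$, since otherwise $\lambda_{t+1}=0$. If $\|\lambda_t\|\le C/\varepsilon$, then

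$$s_t\|\lambda_{t+1}\|\le s_{t-1}C/\varepsilon+\|r_t\|\le bs_t .$$

If $\|\lambda_t\|>C/\varepsilon$, then $p_t>0$ by Lemma 1, and (4) gives

$$s_t^2\|\lambda_{t+1}\|^2\le b^2s_{t-1}^2+\|r_t\|^2\le b^2s_t^2 .$$

This completes the induction. Consequently $\|D_T\|=s_T\|\lambda_{T+1}\|\le bM\sqrt T$.

(ii) Add $2s_tp_t$ to both sides of (4), and use $\|r_t\|^2=s_t^2-s_{t-1}^2$ and $p_t\le b\|r_t\|\le bs_t$:

$$\begin{aligned}
2s_tp_t+s_t^2\|\lambda_{t+1}\|^2&=s_{t-1}^2\|\lambda_t\|^2+(s_t-s_{t-1})(2p_t+s_t+s_{t-1})\\
&\le s_ts_{t-1}\|\lambda_t\|^2+2(b+1)s_t(s_t-s_{t-1}).
\end{aligned}$$

Dividing by $s_t$, we get

$$2p_t\le s_{t-1}\|\lambda_t\|^2-s_t\|\lambda_{t+1}\|^2+2(b+1)(s_t-s_{t-1}).$$

If $s_t=0$, this also holds, because both sides vanish. The right-hand side telescopes, so by Lemma 1

$$R_T\le\sum_{t=1}^Tp_t\le(b+1)s_T\le(b+1)M\sqrt T.\qquad\square\tag{5}$$

Applied to each realization of an i.i.d. sequence, Theorem 1 gives (2), and it gives (1) for the positive part of $R_T$. This is everything established in the proof of [10, Theorem 4], with $T^{-1/2}$ in place of $T^{-1/4}$ and with no exceptional event.

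*Remark 1.* The proof uses only Lemma 1 and the bound $\|r_t\|\le M$. Thus convexity and monotonicity can be dropped, provided that the divisions choose some maximizers. The functions may also be selected by an adversary who sees the current prices.

*Remark 2.* Step (i) replaces [10, Lemma 1]. The proof of that lemma moves a single coordinate of a plan to $0$ or $c$. This is possible in the cube $[0,c]^d$, but not in every set allowed by Assumption 1. Step (i) covers all such sets.

## 4 Limit of the average regret

The plans $z_t^*$ are balanced in every round, while the plans $\widetilde z_t(\lambda_t)$ are balanced only on average. The latter can therefore earn more. To measure this effect, assume as in [10] that

$$f_{t,i}(x_i)=f_i(x_i,\xi_{t,i}),\qquad g_{t,j}(y_j)=g_j(y_j,\eta_{t,j}),$$

where the vectors $(\xi_t,\eta_t)$ are i.i.d. and the dependence on them is measurable. The moment condition imposed in [10] holds automatically, since these functions take values in $[0,C]$. Put

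$$H_t(\lambda)=\max_{z\in Z}\big(F_t(z)+\langle\lambda,\Delta z\rangle\big)-F_t(z_t^*),\qquad h(\lambda)=\mathsf EH_1(\lambda).$$

The function $H_t$ is convex and $M$-Lipschitz. Testing the maximum with the two plans from the proof of Lemma 1 gives the lower bound in

$$\max\{0,\ \varepsilon\|\lambda\|-C\}\le H_t(\lambda)\le C+M\|\lambda\|,\tag{6}$$

and the upper bound is immediate. Hence $h$ attains its minimum $\gamma\ge0$ at some point $\overline\lambda$.

We will use the Azuma–Hoeffding inequality [1]: if $U_t$ are martingale differences with $|U_t|\le A$, then

$$\mathsf P\Big(\sum_{t=1}^TU_t\ge a\sqrt T\Big)\le e^{-a^2/(2A^2)},\qquad a>0 .$$

**Theorem 2.** *In the i.i.d. case,*

$$R_T/T\to-\gamma\quad\text{a.s.},\qquad R_T/T+\gamma=O_{\mathsf P}(T^{-1/2}).$$

*Moreover, $\gamma=0$ if and only if $\Delta\widetilde z_1(\lambda)=0$ a.s. for some non-random $\lambda$.*

*Proof.* (i) By the definition of $H_t$,

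$$\langle\overline\lambda,r_t\rangle-H_t(\overline\lambda)\le F_t(z_t^*)-F_t(\widetilde z_t(\lambda_t))=p_t-H_t(\lambda_t).$$

Sum over $t$ and use Theorem 1, the bound on $\sum p_t$ in (5), and $\gamma=h(\overline\lambda)\le h(\lambda_t)$. With $B=M\max\{b+1,\,b\|\overline\lambda\|\}$ we get

$$-B\sqrt T+\sum_{t=1}^T\big(h(\overline\lambda)-H_t(\overline\lambda)\big)\le R_T+\gamma T\le B\sqrt T+\sum_{t=1}^T\big(h(\lambda_t)-H_t(\lambda_t)\big).$$

The price $\lambda_t$ is determined by the first $t-1$ rounds, and $H_t$ is independent of them. So the terms of both sums are martingale differences. By (6) they are bounded in absolute value by $A=C+M\max\{b,\|\overline\lambda\|\}$. Therefore

$$\mathsf P\Big(\big|R_T/T+\gamma\big|\ge\frac{B+a}{\sqrt T}\Big)\le2e^{-a^2/(2A^2)},\qquad a>0 .$$

This is the $O_{\mathsf P}$ estimate. Taking $a=T^{1/4}$ and applying the Borel–Cantelli lemma gives the almost sure convergence.

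(ii) Since $H_1\ge0$, we have $\gamma=0$ exactly when $H_1(\lambda)=0$ a.s. for some non-random $\lambda$. If $H_1(\lambda)=0$, then $z_1^*$ attains the maximum in the definition of $H_1$. By uniqueness $\widetilde z_1(\lambda)=z_1^*$, and so $\Delta\widetilde z_1(\lambda)=0$. Conversely, if $\Delta\widetilde z_1(\lambda)=0$, then $0\le H_1(\lambda)=F_1(\widetilde z_1(\lambda))-F_1(z_1^*)\le0$. $\square$

Thus the two-sided relations (1) hold, with the better rate $T^{-1/2}$, when $\gamma=0$. Both of them fail when $\gamma>0$, and the next example shows that this case occurs.

**Example 1.** Let $d=m=n=1$, $X_1=Y_1=[0,1]$, and

$$f_t(x)=\xi_tx-x^2/2,\qquad g_t(y)=y^2/2,$$

where the $\xi_t$ are independent and take the values $1$ and $2$ with equal probabilities. Assumptions 1–3 hold, and $F_t(z_t^*)=\xi_t^2/4$.

For $\lambda\in[0,1]$ the supply is $\lambda$. If $\xi_t=1$, the demand is $1-\lambda$ and $H_t(\lambda)=(\lambda-1/2)^2$. If $\xi_t=2$, the demand is $1$ and $H_t(\lambda)=(1-\lambda)^2/2$. Hence

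$$h(\lambda)=\frac34\Big(\lambda-\frac23\Big)^2+\frac1{24},\qquad\lambda\in[0,1].$$

Since $h$ is convex, its local minimum at $2/3$ is global. So $\gamma=1/24$, and $R_T/T\to-1/24$ a.s.

## 5 Conclusion

The guarantees of [10, Theorem 4] follow from the identity (4) and from comparing the reaction of the divisions with two other plans. They hold on every trajectory, with the rate $T^{-1/2}$. Independence is needed only to identify the limit of the average regret.

Two limitations should be kept in mind.

- Theorem 1 controls the accumulated excess supply. The imbalance in a single round need not be small.
- We have not considered the static estimate [10, Theorem 3], which concerns the reaction to an averaged price.
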